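# Complexity of semidefinite programs in terms of the strict complementarity gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a semidefinite program of order $n$, with $m$ independent constraints, that has a primal–dual solution satisfying $\delta I\preceq X_0+Z_0\preceq I$. We show that its central path, started at the identity, is nearly straight except near at most $2m+1$ scales of the path parameter. Consequently, a predictor–corrector method reaches accuracy $\epsilon$ in $O(m(n\log(2n/\delta)+\log\log(1/\epsilon)))$ iterations of exact arithmetic. The bound is global, needs neither nondegeneracy nor a Slater point, and contains no error-bound constant. When the solution has a finite condition number, that number affects the cost of locating it only through an iterated logarithm. For rational data and a solution whose nonzero eigenvalues lie within singly exponential bounds, deciding the sign of the optimal value exactly is polynomial-time equivalent to PosSLP.

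**Key words.** semidefinite programming – strict complementarity – condition number – central path – curvature integral – PosSLP

## 1. Introduction and notation

We ask how much the conditioning of a semidefinite program (SDP) affects the cost of solving it accurately. The perturbation theory of Nayakkankuppam and Overton [15] rests on two quantities: the norm $\beta_0$ of the inverse Jacobian of the optimality conditions, and the smallest nonzero eigenvalue of the primal and dual solutions. Both restrict the region in which Newton's method is known to converge quadratically. We show that the second quantity, taken relative to the size of the solution, is enough to bound the number of iterations by a doubly logarithmic function of the accuracy. The bound holds however large $\beta_0$ is, and also when the Jacobian is singular.

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, with $U\bullet V=\operatorname{trace}(UV)$. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm, in which all distances are measured. The primal and dual programs are

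$$\min\ C\bullet X\quad\text{s.t.}\quad A_k\bullet X=b_k,\ k=1,\dots,m;\quad X\succeq0, \tag{1}$$

$$\max\ b^Ty\quad\text{s.t.}\quad \sum_k y_kA_k+Z=C;\quad Z\succeq0. \tag{2}$$

Put $L^\perp=\operatorname{Span}(A_1,\dots,A_m)$, with orthogonal complement $L$. Let $\mathcal P=\{X:A_k\bullet X=b_k\text{ for all }k\}$ and $\mathcal D=C+L^\perp$. A *solution* is a pair $(X_0,Z_0)\in\mathcal P\times\mathcal D$ of positive semidefinite matrices with $X_0Z_0=0$. Section 2 is carried out under three Assumptions.

**Assumption 1.** *The matrices $A_1,\dots,A_m$ are linearly independent, and $m\ge1$.*

**Assumption 2.** *There is a solution with $X_0+Z_0\succeq\delta I$, where $\delta>0$.*

We call $\delta$ the *strict complementarity gap*. The solution need not be unique, and any one may be used. The last assumption fixes the scale on which $\delta$ is measured.

**Assumption 3.** *Either* (a) *$X_0+Z_0\preceq I$, or* (b) *$I\in\mathcal P\cap\mathcal D$.*

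Case (a) is obtained by dividing $b$ and $C$ by an upper bound on $\|X_0+Z_0\|$. Case (b) is the usual feasible start, after a known central pair has been scaled to $(I,I)$. In that case $(I-X_0)\bullet(I-Z_0)=0$. So in both cases $\operatorname{trace}(X_0+Z_0)\le n$ and $\delta\le1$. We set

$$\Gamma=2n/\delta,\qquad \omega=3n\ \text{ in case (a)},\qquad \omega=\sqrt n\ \text{ in case (b)}.$$

For $0<\mu\le1$, define

$$U_\mu=(1-\mu)X_0+\mu I,\quad V_\mu=(1-\mu)Z_0+\mu I,\quad \mathcal P_\mu=U_\mu+L,\quad \mathcal D_\mu=V_\mu+L^\perp .$$

The spaces $\mathcal P_\mu$ and $\mathcal D_\mu$ depend only on the data. In case (b) they equal $\mathcal P$ and $\mathcal D$. As $U_\mu,V_\mu\succ0$, there is a unique $X(\mu)\succ0$ in $\mathcal P_\mu$ with $Z(\mu)=\mu X(\mu)^{-1}\in\mathcal D_\mu$. These points form the *central path*, and $X(1)=I$.

Given $X\succ0$ in $\mathcal P_\mu$, a hat denotes the scaling $\hat U=X^{-1/2}UX^{-1/2}$ for primal objects and $\hat V=X^{1/2}VX^{1/2}/\mu$ for dual objects. The images of $L$ and $L^\perp$ remain orthogonal complements, which justifies the following definition.

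**Definition 1.** *The centering direction $D$ and the predictor direction $H$ at $(X,\mu)$ are the unique symmetric matrices with*

$$D\in\hat L,\quad I-D\in\hat{\mathcal D}_\mu;\qquad I-H\in\hat{\mathcal P},\quad H\in\hat{\mathcal D}.$$

*The proximity is $\nu(X,\mu)=\|D\|_F=\operatorname{dist}(I,\hat{\mathcal D}_\mu)$. The curvature is $\kappa(X,\mu)=\|H-H^2\|_F$, and we write $\kappa(\mu)=\kappa(X(\mu),\mu)$.*

Replacing $X^{1/2}$ by another factor $R$ with $X=RR^T$ changes $D$ and $H$ only by an orthogonal similarity. On the central path, $H$ and $I-H$ are the scaled versions of $\mu X'(\mu)$ and $\mu Z'(\mu)$. Thus $\int\kappa(\mu)^{1/2}\,d\mu/\mu$ is the curvature integral of Sonnevend, Stoer and Zhao [19], in its semidefinite form (cf. [6]).

**Definition 2.** *An $\epsilon$-solution is a pair $X,Z\succ0$ such that $\operatorname{dist}(X,\mathcal P)$, $\operatorname{dist}(Z,\mathcal D)$ and $X\bullet Z$ are all at most $2n\epsilon$.*

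Finally, let $\Pi$ be the orthogonal projector onto the range of $X_0$. Then $\Pi'=I-\Pi$ projects onto the range of $Z_0$. We put $G=\Pi+\mu\Pi'$ and split a symmetric matrix into the parts

$$U_{[0]}=\Pi U\Pi,\qquad U_{[1]}=\Pi U\Pi'+\Pi'U\Pi,\qquad U_{[2]}=\Pi'U\Pi'.$$

These are its components in the eigenspaces of the self-adjoint operator $\mathcal KU=\Pi'U+U\Pi'$, for the eigenvalues $0,1,2$. We write $a\lesssim b$ if $a\le\Gamma^cb$ for an absolute constant $c$. Since $\Gamma\ge2n$, this notation absorbs constants and powers of $n$ and $m$.

## 2. Path analysis for SDP

The analysis compares $X(\mu)$ with the explicit matrix $G$. We shall see that the path can turn only where the scaled constraint space fails to be nearly invariant under $\mathcal K$. This failure is governed by one polynomial of degree at most $2m$. Three lemmas are needed.

**Lemma 1.** *For $0<\mu\le1$, we have $\Gamma^{-1}G\preceq X(\mu)\preceq\Gamma G$. At $X(\mu)$, we have $\|H\|_F\le\omega$, and hence $\kappa(\mu)\le2\omega^2$.*

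*Proof.* Write $X=X(\mu)$ and $Z=Z(\mu)$. Note that

$$U_\mu\succeq\delta G,\qquad V_\mu\succeq\delta\mu G^{-1},\qquad U_\mu\bullet V_\mu\le n\mu. \tag{3}$$

From $(X-U_\mu)\bullet(Z-V_\mu)=0$ we get

$$\operatorname{trace}\hat U_\mu+\operatorname{trace}\hat V_\mu=(X\bullet Z+U_\mu\bullet V_\mu)/\mu\le2n. \tag{4}$$

Hence $U_\mu\preceq2nX$ and $V_\mu\preceq2n\mu X^{-1}$. With (3), this proves the first assertion.

In case (b), $H$ is the projection of $I$ onto $\hat L$, so $\|H\|_F\le\sqrt n$. In case (a), let $R=\mu(I-X_0)$ and $S=\mu(I-Z_0)$, scaled as primal and dual objects respectively. Then $H-\hat R\in\hat L$ and $I-H-\hat S\in\hat L^\perp$. Also $0\preceq R\preceq U_\mu$ and $0\preceq S\preceq V_\mu$. By (4), $\|H\|_F\le\|\hat R\|_F+\|I-\hat S\|_F\le3n$. □

**Lemma 2.** *At any $(X,\mu)$ and for any $U,V\in\mathcal S^n$, both $\|I-H-U\|_F$ and $\|H-V\|_F$ are at most*

$$\|U+V-I\|_F+2\operatorname{dist}(U,\hat{\mathcal P})+2\operatorname{dist}(V,\hat{\mathcal D}).$$

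*Proof.* If $U\in\hat{\mathcal P}$ and $V\in\hat{\mathcal D}$, then $I-H-U$ and $H-V$ are orthogonal and sum to $I-U-V$. In general, apply this to the projections of $U$ and $V$ onto $\hat{\mathcal P}$ and $\hat{\mathcal D}$. □

Let $L_\mu=G^{-1/2}LG^{-1/2}$, so that $L_\mu^\perp=G^{1/2}L^\perp G^{1/2}=\mu^{\mathcal K/2}L^\perp$. Let $Q$ be the orthogonal projector of $\mathcal S^n$ onto $L_\mu^\perp$, and define

$$\tau(\mu)=\|(I-Q)\mathcal KQ\|_F .$$

**Lemma 3.** (i) *If $U\in L_\mu$, then $\operatorname{dist}(U_{[i]},L_\mu)\le6\tau(\mu)\|U\|_F$ for $i=0,1,2$. The same holds for $L_\mu^\perp$.*

(ii) *There is a set $T\subset[0,\infty)$, with $0\in T$ and $|T|\le2m+1$, such that*

$$\tau(e^{-s})^2\le8m^3e^{-\operatorname{dist}(s,T)}\qquad(s\ge0).$$

*Proof.* The commutator $\mathcal KQ-Q\mathcal K=(I-Q)\mathcal KQ-Q\mathcal K(I-Q)$ has norm at most $\tau$. Since $\|\mathcal K\|\le2$, the commutator of $\mathcal K^2$ and $Q$ has norm at most $4\tau$. The maps $U\mapsto U_{[i]}$ are

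$$I-\tfrac12(3\mathcal K-\mathcal K^2),\qquad 2\mathcal K-\mathcal K^2,\qquad \tfrac12(\mathcal K^2-\mathcal K).$$

Their commutators with $Q$ therefore have norm at most $6\tau$, which gives (i).

For (ii), choose an orthonormal eigenbasis of $\mathcal K$, and let $M$ be the matrix whose columns are the coordinates of $\mu^{\mathcal K/2}A_1,\dots,\mu^{\mathcal K/2}A_m$. By the Cauchy–Binet formula and Assumption 1,

$$p(\mu):=\det(M^TM)=\sum_{j=0}^{2m}c_j\mu^j,\qquad c_j\ge0,\quad p\ne0 .$$

We have $\mu\,dM/d\mu=\frac12\mathcal KM$ and $Q=M(M^TM)^{-1}M^T$. Differentiating twice gives

$$\Big(\mu\frac d{d\mu}\Big)^2\log p=\operatorname{trace}(\mathcal K^2Q)-\operatorname{trace}(\mathcal KQ\mathcal KQ)=\tau^2. \tag{5}$$

The left side of (5) is the variance of $j$ under the probabilities $w_j=c_j\mu^j/p(\mu)$.

The convex, piecewise linear function $\max_j(\log c_j-js)$ has at most $2m$ breakpoints. Let $T$ consist of $0$ and the positive breakpoints. Put $\mu=e^{-s}$ and $\Delta=\operatorname{dist}(s,T)$. One index $j^*$ attains the maximum throughout $[s-\Delta,s+\Delta]$. Comparing any other index with $j^*$ at the appropriate endpoint gives

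$$c_j\mu^j\le e^{-|j-j^*|\Delta}\,c_{j^*}\mu^{j^*}.$$

So $w_j\le e^{-\Delta}$ for $j\ne j^*$, and $\tau^2\le\sum_j(j-j^*)^2w_j\le8m^3e^{-\Delta}$. □

**Theorem 1.** *Let the Assumptions hold. There is a set $T\subset[0,\infty)$, with $0\in T$ and $|T|\le2m+1$, such that*

$$\kappa(e^{-s})\le\Gamma^c\exp\big(-\tfrac12\operatorname{dist}(s,T)\big)\qquad(s\ge0), \tag{6}$$

*where $c$ is an absolute constant. The set $T$ depends only on the $A_k$ and the range of $X_0$.*

*Proof.* We take $T$ from Lemma 3. Since $0\in T$, we have $\mu=e^{-s}\le e^{-\operatorname{dist}(s,T)}$. It therefore suffices to prove

$$\kappa(\mu)\lesssim\tau(\mu)+\mu. \tag{7}$$

We first show that the scaled central point is nearly block diagonal, and then that $H$ is nearly a projector.

Let $Y=G^{-1/2}X(\mu)G^{-1/2}$. By Lemma 1, $\Gamma^{-1}I\preceq Y\preceq\Gamma I$. The primal scaling $U\mapsto G^{-1/2}UG^{-1/2}$ fixes $X_0$. The dual scaling $V\mapsto G^{1/2}VG^{1/2}/\mu$ fixes $Z_0$ and maps $Z(\mu)$ to $Y^{-1}$. Hence

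$$Y-(1-\mu)X_0-\mu\Pi-\Pi'\in L_\mu,\qquad Y^{-1}-(1-\mu)Z_0-\Pi-\mu\Pi'\in L_\mu^\perp .$$

Both matrices have norm $\lesssim1$. Applying Lemma 3(i) to their components yields

$$\operatorname{dist}(Y_{[1]},L_\mu)+\operatorname{dist}\big((Y^{-1})_{[1]},L_\mu^\perp\big)\lesssim\tau, \tag{8}$$

$$\operatorname{dist}(Y_{[0]},X_0+L_\mu)+\operatorname{dist}\big((Y^{-1})_{[2]},Z_0+L_\mu^\perp\big)\lesssim\tau+\mu. \tag{9}$$

In an orthonormal basis adapted to $\Pi$, write

$$Y=\begin{bmatrix}Y_1&B\\B^T&Y_2\end{bmatrix},\qquad \Sigma=Y_2-B^TY_1^{-1}B .$$

The off-diagonal block of $Y^{-1}$ is $-Y_1^{-1}B\Sigma^{-1}$. The eigenvalues of $Y_1^{-1}$ and $\Sigma^{-1}$ lie in $[\Gamma^{-1},\Gamma]$. Thus $\|(Y^{-1})_{[1]}\|_F\le\Gamma^2\|Y_{[1]}\|_F$, and

$$-Y_{[1]}\bullet(Y^{-1})_{[1]}=2\operatorname{trace}(B^TY_1^{-1}B\Sigma^{-1})\ge\Gamma^{-2}\|Y_{[1]}\|_F^2. \tag{10}$$

For any $U$ and $V$, splitting along $L_\mu\oplus L_\mu^\perp$ gives

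$$|U\bullet V|\le\|U\|_F\operatorname{dist}(V,L_\mu^\perp)+\|V\|_F\operatorname{dist}(U,L_\mu).$$

By (8), the left side of (10) is therefore $\lesssim\tau\|Y_{[1]}\|_F$. We conclude that

$$\|Y_{[1]}\|_F\lesssim\tau. \tag{11}$$

For the second step, use the factor $G^{1/2}Y^{1/2}$ of $X(\mu)$ in Definition 1. Then

$$\hat{\mathcal P}=Y^{-1/2}(X_0+L_\mu)Y^{-1/2},\qquad \hat{\mathcal D}=Y^{1/2}(Z_0+L_\mu^\perp)Y^{1/2}.$$

Set $U=Y^{-1/2}Y_{[0]}Y^{-1/2}$ and $V=Y^{1/2}(Y^{-1})_{[2]}Y^{1/2}$. Then $UV=0$. By (9), the distances from $U$ to $\hat{\mathcal P}$ and from $V$ to $\hat{\mathcal D}$ are $\lesssim\tau+\mu$. Moreover,

$$U+V-I=Y^{-1/2}\big(Y_{[0]}+Y(Y^{-1})_{[2]}Y-Y\big)Y^{-1/2}.$$

As a function of $Y$, the expression in parentheses has Lipschitz constant $\lesssim1$ on the convex set $\{\Gamma^{-1}I\preceq Y\preceq\Gamma I\}$. It vanishes at the block diagonal matrix $Y-Y_{[1]}$, which belongs to this set. So (11) gives $\|U+V-I\|_F\lesssim\tau$.

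By Lemma 2, $\|I-H-U\|_F$ and $\|H-V\|_F$ are $\lesssim\tau+\mu$. Finally,

$$H-H^2=(I-H-U)H+U(H-V),$$

and $\|H\|,\|U\|\lesssim1$. This proves (7). □

**Corollary 1.** *Under the Assumptions,*

$$\int_0^1\kappa(\mu)^{1/2}\,\frac{d\mu}\mu=O(m\,\omega\log\Gamma).$$

*Proof.* Substitute $\mu=e^{-s}$. Within distance $2c\log\Gamma$ of $T$, use $\kappa\le2\omega^2$. The rest of the integral is $O(m)$ by (6). □

Next we consider a predictor–corrector method in the manner of [12]. It uses only the data, and knows neither $\delta$ nor $T$.

**Algorithm.** Start from $X=I$, $\mu=1$ and $\alpha_-=1$. While $\mu>\epsilon$, repeat the following steps.

1. Compute $H$ and $\kappa=\kappa(X,\mu)$. Let $\sigma$ be the smallest integer power of two with $\sigma\ge\max\{2\sqrt\kappa,\ \alpha_-^2/8\}$. Put $\alpha=\sigma/(1+\sigma)$.
2. Replace $X$ by $X^{1/2}(I-(1-\alpha)H)X^{1/2}$, $\mu$ by $\alpha\mu$, and $\alpha_-$ by $\alpha$.
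3. Four times in succession, compute $D$ and replace $X$ by $X^{1/2}(I+D)X^{1/2}$.

On termination, compute $D$ and return $X$ and $Z=\mu X^{-1/2}(I-D)X^{-1/2}$.

No square roots are needed to carry this out. The matrices $X^{1/2}DX^{1/2}$ and $X^{1/2}HX^{1/2}$ are found from $m\times m$ linear systems with coefficients $A_i\bullet XA_jX$, and $\kappa^2$ is a rational function of the result. Since $\alpha_->\epsilon$ in Step 1, a binary search on the exponent finds $\sigma$ in a number of operations polynomial in $\log\log(n/\epsilon)$.

**Theorem 2.** *Let the Assumptions hold, and let $0<\epsilon\le1/16$. In exact arithmetic, the Algorithm returns an $\epsilon$-solution after*

$$O\Big(m\Big(\omega\log\frac{2n}\delta+\log\log\frac1\epsilon\Big)\Big) \tag{12}$$

*iterations, each of which solves five linear systems. The implied constant is absolute. In case* (b) *the returned pair is feasible.*

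*Proof.* We claim that, at the start of each iteration, $X\succ0$, $X\in\mathcal P_\mu$ and

$$\nu(X,\mu)\le(\alpha_-/2)^{16}. \tag{13}$$

Initially $\nu=0$. The choice of $\sigma$ gives $(1-\alpha)^2\kappa\le\alpha^2/4$ and $\alpha\ge\alpha_-^2/9$. By Lemma 4(ii) (Appendix A), Step 2 yields a positive definite point with proximity at most $\alpha/4+2(\alpha_-/2)^{16}\le\alpha/2$. Each centering step squares this bound, by Lemma 4(i). This proves the claim.

On termination, $Z\succ0$, $Z\in\mathcal D_\mu$ and $X\bullet Z=\mu\operatorname{trace}(I-D)\le2n\mu$. Also $\operatorname{dist}(X,\mathcal P)\le\mu\|I-X_0\|_F\le2n\mu$, and likewise for $Z$. So the output is as stated.

It remains to count the iterations. By (13) and Lemma 5 (Appendix A), $2\sqrt\kappa\le3\sqrt{\kappa(\mu)}+\alpha_-^2/8$. Hence

$$\alpha<\sigma\le6\sqrt{\kappa(\mu)}+\alpha_-^2/4\le\max\big\{12\sqrt{\kappa(\mu)},\ \alpha_-^2/2\big\}. \tag{14}$$

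Write $s=\log(1/\mu)$, $S=\log(1/\epsilon)$ and $\Delta=\operatorname{dist}(s,T)$. At the start of an iteration, $\Delta\le s<S$. The iteration increases $s$ by $x=\log(1/\alpha)$. Let $x_-=\log(1/\alpha_-)$ be the preceding increase.

By Lemma 1 and (14), $\sigma\le9\omega$, so $x\ge1/(10\omega)$ in every iteration. Put $\Delta_0=8\log(12\Gamma^{c/2})$. Then $O(m\,\omega\log\Gamma)$ iterations start with $\Delta<\Delta_0$.

The values of $s$ with $\Delta\ge\Delta_0$ form at most $2m+1$ intervals, one in each component of $[0,\infty)\setminus T$. Consider the iterations that start in one such interval. By (6) and (14), they satisfy

$$x\ge\min\{\Delta/8,\ 2x_-+\log2\}. \tag{15}$$

Call such an iteration *long* if $x\ge\Delta/8$. After a long iteration, the new value of $\Delta$ is at most $\Delta+x\le9x$. By (15), the next iteration in the interval is then long as well. Before the first long iteration, $x$ is at least $\log2$, at least doubles each time, and stays below $S$. This phase therefore lasts $O(\log S)$ iterations.

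Suppose that a long iteration starts closer to the left endpoint of the component than to the right one. It then multiplies the distance from the left endpoint by at least $9/8$. Any other long iteration multiplies the distance to the right endpoint by at most $7/8$, or leaves the component. The distance in question is $\Delta$, which lies between $\Delta_0\ge1$ and $S$. So there are $O(\log S)$ long iterations in the interval. Summing over the intervals gives (12). □

The condition number is absent from (12). It reappears when we ask for the distance to the solution, but only under two logarithms.

**Corollary 2.** *In addition to the Assumptions, let the Slater and nondegeneracy conditions of* [15] *hold. Let $\beta_0$ be the norm of the inverse Jacobian defined there, and put $K=(1+\beta_0)(1+\|\mathbf A\|)$, where $\mathbf A$ is the map $X\mapsto(A_k\bullet X)_k$. For $0<\xi\le1/16$, the Algorithm with $\epsilon=(\delta\xi/(40nK^2))^2$ returns $X$ and $Z$ within distance $\xi$ of $X_0$ and $Z_0$. It takes*

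$$O\big(m(\omega\log\Gamma+\log\log(K/\xi))\big)$$

*iterations.*

*Proof.* We use the following case of [15, Theorem 2]. If $b$ and $C$ undergo a perturbation of norm $\eta<\min\{1/(8\beta_0^2),\ \delta/(4\beta_0)\}$, then the perturbed problem has a unique solution, within $2\beta_0\eta$ of the original one.

Write $X-Z=X^+-Z^+$ with $X^+,Z^+\succeq0$ and $X^+Z^+=0$. Put $E=X-X^+=Z-Z^+$. Then

$$X\bullet Z=\|E\|_F^2+Z\bullet X^++X\bullet Z^+,$$

so $\|E\|_F\le\sqrt{2n\epsilon}$. Thus $(X^+,Z^+)$ solves a problem in which $b$ and $C$ are perturbed by

$$\eta\le4n(1+\|\mathbf A\|)\sqrt\epsilon\le\frac{\delta\xi}{10(1+\beta_0)^2}.$$

The distances in question are therefore at most $\sqrt{2n\epsilon}+2\beta_0\eta\le\xi$. The iteration count follows from (12). □

## 3. Block diagonal SDP and exact decisions

We first use block diagonal programs to test the sharpness of the analysis. We then apply Theorem 2 to exact computation.

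### 3.1. Block diagonal semidefinite programs

If the data are block diagonal, then so are the central path and the iterates. Since nondegeneracy plays no part in Theorems 1 and 2, they apply without modification.

For $0<\theta\le1$ and $0<\delta<1/4$, consider the program

$$\min\ t\quad\text{s.t.}\quad\begin{bmatrix}1&\sqrt\theta(w-\delta)\\ \sqrt\theta(w-\delta)&t\end{bmatrix}\succeq0,\quad w\ge0,\quad 2-w\ge0, \tag{16}$$

in which $n=4$ and $m=3$. Its solution has $w=\delta$, $t=0$ and $Z_0=C$. The eigenvalues of $X_0+Z_0$ are $1,1,\delta,2-\delta$, independently of $\theta$. However, a small change $\eta$ in the constant term of the off-diagonal entry moves the optimal $w$ by $\eta/\sqrt\theta$. So the conditioning can be arbitrarily bad while the gap stays fixed. The same example shows that Corollary 1 is sharp up to the factor $\omega$ and the term $\log n$.

**Proposition 1.** *For every $k\ge1$ and $0<\delta<1/4$, there is an SDP with $n=4k$ and $m=3k$ that satisfies the Assumptions, in case* (b) *and with gap $\delta/3$, and whose curvature integral is at least $\frac{\sqrt3}2k\log\frac1{4\delta}$.*

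*Proof.* The feasible central path of (16) is given by

$$t=\theta(w-\delta)^2+\mu,\qquad \mu=\theta\,\frac{(w-\delta)w(2-w)}{1-w},\qquad \delta<w<1 .$$

At $\mu=1$ we have $1/2<w<1$, and the eigenvalues of the central point lie in $[1/3,3]$. The congruence that maps this point to $I$ produces case (b). It preserves $\kappa$ and leaves a gap of at least $\delta/3$.

The entry of $H$ in the block of $w$ is $h=d\log w/d\log\mu$. For $2\delta\le w\le1/2$,

$$\frac1h=\frac w{w-\delta}+1+\frac w{1-w}-\frac w{2-w}\in[2,4].$$

Hence $\kappa\ge h(1-h)\ge3/16$ on a range of $\log\mu$ of length at least $2\log(1/(4\delta))$. The corresponding values of $\mu$ lie in $[4\theta\delta^2,\,3\theta/4]$. These ranges are disjoint for $\theta=1,\delta^2,\dots,\delta^{2(k-1)}$. The direct sum of these $k$ programs has the required properties. □

### 3.2. Exact decisions

PosSLP is the problem of deciding whether an integer is positive, when it is given by a straight-line program that starts from $1$ and uses $+,-,\times$. Polynomial time with a PosSLP oracle has the same power as polynomially many unit-cost arithmetic operations and comparisons on rational numbers [3].

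**Theorem 3.** *Consider the following promise problem. The input consists of rational data $A_k,b,C$, a rational number $v$, and a positive integer $j$ written in unary. The promise is that some solution satisfies $2^{-j}I\preceq X_0+Z_0\preceq2^jI$. The question is whether the optimal value exceeds $v$.*

(i) *The problem can be decided deterministically with polynomially many arithmetic operations and comparisons, and hence in polynomial time with a PosSLP oracle.*

(ii) *PosSLP reduces to it in polynomial time, even with $j=1$ and $v=0$.*

*Proof.* Part (ii) is proved in Appendix B. For (i), remove dependent constraints. If none remain, the optimal value is $0$. Otherwise divide $b$ and $C$ by $2^j$, and $v$ by $4^j$. The Assumptions then hold in case (a), with $\delta=4^{-j}$. Let $v^*$ be the optimal value after this scaling.

The half-line $[v^*-v,\infty)$ is the set of $t$ for which some real matrix $R$ satisfies $A_k\bullet RR^T=b_k$ for all $k$, and $C\bullet RR^T-v\le t$. Eliminating $N$ existential variables from a formula with one free variable, whose integer polynomials have degree at most two and bit size $B$, produces polynomials of bit size $B\,2^{O(N)}$ [4, Theorem 14.16]. The endpoint $v^*-v$ is a root of one of these nonzero polynomials. By Cauchy's root bound, either $v^*=v$ or

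$$|v^*-v|\ge\zeta:=2^{-2^{q(\ell)}},$$

where $\ell$ is the input length and $q$ is a fixed polynomial.

Compute $\zeta$ by repeated squaring, and run the Algorithm with $\epsilon=\zeta/(20n)$. By Theorem 2, this takes polynomially many operations. The output satisfies $(X-U_\mu)\bullet(Z-V_\mu)=0$. With (3), this gives $X\bullet V_\mu\le3n\mu$, and so $0\le X\bullet Z_0\le4n\mu$. The matrix $\tilde X=(X-\mu I)/(1-\mu)$ lies in $\mathcal P$. Hence

$$|C\bullet\tilde X-v^*|=|Z_0\bullet\tilde X|\le5n\epsilon=\zeta/4 .$$

Thus $v^*>v$ if and only if $C\bullet\tilde X>v+\zeta/2$. □

## 4. Concluding remarks

The usual approach to fast convergence is local. The Kantorovič analysis of [15], like the analysis of Alizadeh, Haeberly and Overton [1], requires a nonsingular Jacobian. Kojima, Shida and Shindoh [9], Luo, Sturm and Zhang [10], and Potra and Sheng [18] obtained superlinear convergence under strict complementarity, with additional centering conditions or steps. Those results are asymptotic, with constants that depend on the instance. Mohammad-Nezhad, Sampourmahani and Terlaky [13] recently gave a local, doubly logarithmic bound under a regularity estimate for reparametrized paths. We know of no earlier global bound of the form (12) for SDP. Example (16) shows why a local argument does not yield one: for fixed $\delta$, the last turn of the path can occur arbitrarily late. Theorem 1 bounds the number of turns, wherever they occur.

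The idea of charging curvature to a few events comes from linear programming. It appears in the crossover events of Vavasis and Ye [22], the curvature bound of Monteiro and Tsuchiya [14], and the polarized segments of Allamigeon, Dadush, Loho, Natura and Végh [2]. The last of these is the closest analogue of Theorem 1. In linear programming, a known gap also permits finite termination, because the optimal face is a coordinate face that can be identified exactly [23]. In SDP, the range of $X_0$ must be approximated along with the solution, and (10) and (11) control the resulting off-diagonal block. Lemma 1 is a standard interior-point argument. The convexity expressed by (5) is an instance of that studied by Kempf and Ness [7]. Kočvara [8] has used the spread of the nonzero primal and dual eigenvalues as an empirical indicator of the precision that solvers require.

For exact semidefinite feasibility in general, the classical algorithm of Porkolab and Khachiyan [17] takes exponential time, and Meiburg [11] has placed the problem in the counting hierarchy. Tang and Lim [20] obtain expected polynomial time after a random perturbation of the data. Theorem 3 concerns unperturbed data, which may be degenerate. PosSLP-hardness of general SDP, and the use of duality to prove it, are due to Tarasov and Vyalyi [21]. Part (ii) adds that hardness persists with a constant gap. Combining a Newton method with a doubly exponential separation bound, as in part (i), follows Etessami, Stewart and Yannakakis [5].

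We end with the limits of these results. The bound (12) improves on the standard $O(\omega\log(1/\epsilon))$ only when $\log(1/\epsilon)$ is large compared with $m\log\Gamma$. It counts exact arithmetic operations and does not address rounding errors. Most importantly, the gap of a rational SDP may be zero or doubly exponentially small, so Theorem 3 does not settle the complexity of general SDP. Proposition 1 shows that the term $\log(1/\delta)$ cannot be removed from the curvature bound. Whether another method can avoid it remains open.

## Appendices

### A. Miscellaneous results

In this appendix, $X\succ0$ lies in $\mathcal P_\mu$, and $D,H,\nu,\kappa$ are taken at $(X,\mu)$. The first lemma is standard.

**Lemma 4.** (i) *If $\nu<1$, then $X^+=X^{1/2}(I+D)X^{1/2}$ is positive definite, lies in $\mathcal P_\mu$, and satisfies $\nu(X^+,\mu)\le\nu^2$.*

(ii) *If $0<\alpha<1$ and $(1-\alpha)^2\kappa\le\alpha^2/4$, then $X^+=X^{1/2}(I-(1-\alpha)H)X^{1/2}$ is positive definite, lies in $\mathcal P_{\alpha\mu}$, and satisfies $\nu(X^+,\alpha\mu)\le\alpha/4+2\nu$.*

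*Proof.* For (i), use the scaled dual point $I-D$ and the identity $(I+D)^{1/2}(I-D)(I+D)^{1/2}=I-D^2$.

For (ii), put $U=I-(1-\alpha)H$ and $V=\alpha(I-D)+(1-\alpha)H$. These lie in $\hat{\mathcal P}_{\alpha\mu}$ and $\hat{\mathcal D}_{\alpha\mu}$, where the hats still refer to $(X,\mu)$. For an eigenvalue $h$ of $H$, the numbers $1-(1-\alpha)h$ and $\alpha+(1-\alpha)h$ have sum $1+\alpha$. Their product is $\alpha+(1-\alpha)^2(h-h^2)>0$. Hence $0\prec U\preceq2I$. Furthermore,

$$UV/\alpha-I=(1-\alpha)^2(H-H^2)/\alpha-UD .$$

The symmetric matrix $U^{1/2}VU^{1/2}/\alpha-I$ is similar to this one, so its Frobenius norm is no larger. That norm bounds $\nu(X^+,\alpha\mu)$. □

**Lemma 5.** *If $\nu\le1/100$, then $\kappa\le2\kappa(\mu)+160\nu$.*

*Proof.* The number $\nu$ is the Newton decrement of the self-concordant function $V_\mu\bullet X/\mu-\log\det X$ on $\mathcal P_\mu$. Its minimizer $X(\mu)$ is therefore within $\nu/(1-\nu)$ of $X$ in the local norm [16, Theorem 4.1.13]. That is, $X(\mu)=X^{1/2}WX^{1/2}$ with $\|W-I\|_F\le\nu/(1-\nu)$. It follows that, for every matrix $M$,

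$$\|W^{\pm1/2}MW^{\pm1/2}-M\|_F\le3\nu\|M\| .$$

Let $H_c$ be the predictor direction at $X(\mu)$ for the factor $X^{1/2}W^{1/2}$, and put $a=1+\|H_c\|$. The matrices

$$W^{1/2}(I-H_c)W^{1/2}\in\hat{\mathcal P},\qquad W^{-1/2}H_cW^{-1/2}\in\hat{\mathcal D}$$

are within $3\nu a$ of $I-H_c$ and $H_c$ respectively. Lemma 2 gives $\|H-H_c\|_F\le9\nu a$. Hence

$$\kappa\le\kappa(\mu)+9\nu a(2a+9\nu a)\le\kappa(\mu)+20\nu a^2 .$$

Each eigenvalue $h$ of $H_c$ satisfies $|h-h^2|\le\kappa(\mu)$, so $|h|\le1+\sqrt{\kappa(\mu)}$. Thus $a^2\le8+2\kappa(\mu)$, and the result follows. □

### B. Hardness with a constant gap

We prove Theorem 3(ii). Let a straight-line program with $N\ge1$ gates be given, and put $t=1/(72N)$. Represent the value of gate $k$ as a quotient $p_k/q_k$, starting from $p_0=q_0=t$. If gate $k$ has operands $i$ and $j$, set $q_k=q_iq_j$. Set $p_k=p_ip_j$ for a product, and $p_k=p_iq_j\pm p_jq_i$ for a sum or difference. By induction, $0<q_k\le t$ and $|p_k|\le t$. The output has the sign of $p_N$.

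Compute each product by $ab=\frac14((a+b)^2-(a-b)^2)$. The computation becomes a sequence of $r\le6N$ squarings

$$y_j=x_j^2,\qquad x_j=a_j+\sum_{i<j}c_{ji}y_i, \tag{17}$$

with explicit rational coefficients, $|c_{ji}|\le1/2$ and $|x_j|\le2t$. Also $p_N=\sum_je_jy_j$, with $|e_j|\le1/4$.

For $\gamma\in[3/4,5/4]^r$, consider the SDP that minimizes $\sum_j\gamma_jy_j$ subject to the linear equations in (17) and

$$X_j=\begin{bmatrix}1&x_j\\x_j&y_j\end{bmatrix}\succeq0,\qquad j=1,\dots,r .$$

Let $X_0$ be the feasible point given by the values in (17). Using those values, define, in decreasing order of $i$,

$$z_i=\gamma_i+2\sum_{j>i}z_jx_jc_{ji},\qquad Z_i=z_i\begin{bmatrix}x_i^2&-x_i\\-x_i&1\end{bmatrix}.$$

By induction, $|z_i-\gamma_i|\le3rt\le1/4$, so $z_i\in[1/2,3/2]$. Let $Z_0$ have diagonal blocks $Z_i$. For a direction in $L$ with entries $\dot x_j,\dot y_j$, we have $\dot x_j=\sum_{i<j}c_{ji}\dot y_i$. Its inner product with $Z_0$ is therefore

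$$\sum_jz_j(\dot y_j-2x_j\dot x_j)=\sum_i\gamma_i\dot y_i .$$

Hence $Z_0\in\mathcal D$. Since $X_jZ_j=0$, the pair $(X_0,Z_0)$ is a solution. The eigenvalues of $X_j+Z_j$ are $1+x_j^2$ and $z_j(1+x_j^2)$, and both lie in $[1/2,2]$.

We use two such programs. The first has $\gamma_j=1+e_j$, and its optimal value is $\sum_jy_j+p_N$.

The second has $\gamma_j=1$, and we write its dual in the form (1). Let $X^1\in\mathcal P$ be the rational point with $y=0$ and $x=a$, and minimize $X^1\bullet Z$ over the positive semidefinite $Z\in\mathcal D$. This program has the solution $(Z_0,X_0)$. Since $(X_0-X^1)\bullet(Z_0-C)=0$ and $C\bullet X^1=0$, its optimal value is $-C\bullet X_0=-\sum_jy_j$.

The direct sum of the two programs is constructed in polynomial time. It satisfies the promise with $j=1$, and its optimal value is $p_N$. □
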